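# Which People Never Learn? The Discount Factors That Admit Bayesian Learning Traps

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian decision maker with finitely many hypotheses and finitely many possible outcomes experiments optimally. We ask which sets can be the set of discount factors at which she fails, with positive probability, to learn the truth. For smooth problems satisfying the regularity conditions of Loertscher and McLennan (2012) and an identification condition, these are exactly the $F_\sigma$ subsets of $[0,1)$ that are bounded away from one. Each such set arises with five parameters and twelve outcomes. In one example learning can fail if and only if the discount factor is a rational number no greater than 0.99. In another it can fail only if the decision maker is myopic. In all the examples payoffs are not observed, and informativeness vanishes to infinite order at the unique uninformative action.

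**Keywords**: Bayesian learning, learning traps, discount factor, dynamic programming.

## 1 Introduction

Experimentation is an investment. A firm that tries an unfamiliar price gives up something today in order to decide better tomorrow. It is therefore natural to expect that impatient decision makers may remain ignorant, that patient ones find out the truth, and that some critical degree of patience separates the two groups.

Loertscher and McLennan (2012), henceforth LM, supply both ends of this picture. In their model one action is uninformative, and it is myopically optimal at a critical belief $\omega^*$. If the derivative of the myopic policy satisfies a certain strict inequality, then beliefs starting near $\omega^*$ can converge to it, and this "learning trap" persists for all small discount factors. They also observe that it disappears when the discount factor is near one.

This paper determines what else can be said in general. Call the set of discount factors at which learning can fail the *trap set*. We keep LM's regularity conditions, add an identification condition, and do not impose their inequality. The trap set is then $F_\sigma$, that is, a countable union of closed sets, and it is bounded away from one. Our main result is that every set with these two properties occurs.

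In particular the trap set can be $\{0\}$, so a trap for the myopic decision maker need not survive any amount of patience. It can be a single positive number, or a Cantor set. It can be the set of rational numbers in $[0,0.99]$, although it cannot be the set of irrational ones. The examples use LM's general form of the reward, in which payoffs need not be observed, and they satisfy LM's criterion with equality.

The construction works as follows. One coordinate of the belief acts as a clock, which has to run down if beliefs are to converge to $\omega^*$. A second coordinate is driven so close to its critical value that the corresponding action is determined almost entirely by the incentive to experiment. That action then reveals the discount factor $\delta$, and outcome probabilities can respond to it. As the clock runs down, $\delta$ is in effect compared with one interval after another. A match triggers a tiny signal about two further coordinates, which is amplified until the belief leaves the vicinity of $\omega^*$. Convergence is possible exactly when there are finitely many matches.

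Incomplete learning entered economics with Rothschild (1974) and McLennan (1984). Easley and Kiefer (1988) and Aghion et al. (1991) describe limit beliefs and the effect of great patience. Keller and Rady (1999) find two regimes of experimentation, depending on the discount rate and on how fast the environment changes. Smith and Sørensen (1997) show that the set of beliefs at which a planner stops learning shrinks as she becomes more patient. Our question is whether such beliefs are approached. Fudenberg et al. (2017) show that patience can prevent beliefs from converging when the model is misspecified; here it is correctly specified. In a Gaussian regression, which has a continuum of parameters, Kaji et al. (2026) find incomplete learning at every discount factor below one. We know of no earlier characterization of trap sets.

Three ideas are borrowed. Boldrin and Montrucchio (1986) showed that optimality permits essentially arbitrary smooth dynamics. They prescribe one policy at one discount factor, whereas here a single problem has prescribed asymptotics at all discount factors. The link between $F_\sigma$ sets and procedures that err finitely often comes from hypothesis testing (Cover (1973), Dembo and Peres (1994)). Finally, LM point out that noise parallel to the displacement from $\omega^*$ attracts beliefs, while orthogonal noise repels them. We use both kinds.

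Section 2 states the results and proves the restrictions on trap sets. Section 3 builds the example, Section 4 estimates its optimal policies, and Section 5 analyzes the resulting beliefs. Section 6 deals with very patient decision makers and completes the proof. Section 7 discusses limitations.

## 2 The Model

There are finite sets $\Theta$ of *parameters* and $Y$ of *outcomes*, and $\Omega=\Delta(\Theta)$ is the set of *beliefs*. The set $A$ of *actions* is the closure of a bounded open subset of $\mathbb R^n$. (LM use the open set. We include the boundary so that optimal actions exist for every discount factor.)

When the parameter is $\theta$, action $a$ yields payoff $U(\theta,a)$, and it yields outcome $y$ with probability $q_\theta(y|a)>0$. Both functions are $C^\infty$ in $a$ on a neighborhood of $A$. Only the outcome is observed. An action $a$ *separates* $\theta$ and $\theta'$ if $q_\theta(\cdot|a)\ne q_{\theta'}(\cdot|a)$, and it is *uninformative* if it separates no pair.

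Let $u(\omega,a)=\sum_\theta\omega(\theta)U(\theta,a)$ and $m(\omega)=\max_a u(\omega,a)$. Let $P(y|\omega,a)$ be the predicted probability of $y$, and let $\beta(\omega,a,y)$ be the posterior. For $\delta\in[0,1)$ the value function solves

$$V_\delta(\omega)=\max_{a\in A}\Big\{u(\omega,a)+\delta\sum_y P(y|\omega,a)V_\delta(\beta(\omega,a,y))\Big\}. \tag{1}$$

It is jointly continuous in $(\delta,\omega)$. Since one action can be repeated forever, $(1-\delta)V_\delta\ge m$.

A *strategy* assigns an action to each finite string of outcomes. Given a prior $\omega_0$, it is *optimal* if it attains the maximum in (1) after every string. The beliefs $\omega_t$ form a martingale and converge almost surely to $\omega_\infty$, the posterior given all outcomes. Learning is *complete* if $\omega_\infty$ is a point mass, which is then almost surely the true parameter. The *trap set* is the set of $\delta\in[0,1)$ for which some optimal strategy has a positive probability of incomplete learning.

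A problem is *regular* if:

- **(R1)** Each $u(\omega,\cdot)$ has a unique maximizer $\pi_0(\omega)$, which is interior, and the Hessian there is negative definite.
- **(R2)** We have $n=|\Theta|-1$, and there is a belief $\omega^*$ with full support such that $a^*=\pi_0(\omega^*)$ is uninformative and $D\pi_0(\omega^*)$ is nonsingular.
- **(R3)** For each $\theta$, the maximizer $a_\theta$ of $U(\theta,\cdot)$ separates $\theta$ from every other parameter.

Conditions (R1) and (R2) come from LM's Theorem 3, and (R3) is our identification condition. Writing $\Phi_y(\omega)=\beta(\omega,\pi_0(\omega),y)$, the remaining hypothesis of their theorem is

$$\sum_y P(y|\omega^*,a^*)\ln\|D\Phi_y(\omega^*)\xi\|<0\quad\text{for all unit tangent vectors }\xi. \tag{$*$}$$

**Theorem 1.** *For every regular problem and every prior, the trap set is $F_\sigma$ and bounded away from one.*

**Theorem 2.** *Let $D\subset[0,1)$ be $F_\sigma$ and bounded away from one. There is a regular problem with five parameters, twelve outcomes, and exactly one uninformative action, with the following properties.*

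*(a) If $\delta\in D$, then for every full support prior other than $\omega^*$ the optimal strategy is unique. Whatever the true parameter, beliefs converge to $\omega^*$ with positive probability, without ever reaching it.*

*(b) If $\delta\in[0,1)\setminus D$, then for every full support prior other than $\omega^*$, and every optimal strategy, learning is almost surely complete.*

*(c) If $D$ is compact and $\epsilon>0$, there is a nonempty open set of priors from which the probability of convergence to $\omega^*$ exceeds $1-\epsilon$ for all $\delta\in D$.*

**Remark:** In these problems $D\Phi_y(\omega^*)$ is the identity, so the left side of $(*)$ is zero. The case $D=\{0\}$ shows that LM's Theorem 3 becomes false if $(*)$ is relaxed to a weak inequality. This is so even if one also assumes that the myopic decision maker can be trapped from every full support prior.

Theorem 2 is proved at the end of Section 6. Both proofs use the following standard description of limit beliefs (cf. Easley and Kiefer (1988)).

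**Lemma 1.** *In a regular problem, under any optimal strategy, it is almost surely the case that $\pi_0(\omega_\infty)$ separates no two parameters in the support of $\omega_\infty$, and that $(1-\delta)V_\delta(\omega_\infty)=m(\omega_\infty)$.*

*Proof.* The conditional variances of the increments of a bounded martingale are almost surely summable. Here they are a continuous function of the current belief and action. Let $a$ be a limit point of the actions. The variance at $(\omega_\infty,a)$ is zero, so $a$ separates no two parameters in the support. By continuity $a$ attains the maximum in (1) at $\omega_\infty$. Hence $(1-\delta)V_\delta(\omega_\infty)=u(\omega_\infty,a)\le m(\omega_\infty)$. The reverse inequality always holds, so there is equality and $a=\pi_0(\omega_\infty)$. □

*Proof of Theorem 1.* With the product topology the space of strategies is compact. The pairs consisting of a discount factor and an optimal strategy form a closed subset of the product of $[0,1)$ with this space. The number $L_t=\mathbf E[1-\sum_\theta\omega_t(\theta)^2]$ is continuous in the strategy and nonincreasing in $t$. Its limit is positive exactly when learning can be incomplete. The optimal pairs with $\delta\le1-1/k$ and $L_t\ge1/k$ for all $t$ form a compact set. The trap set is the union over $k$ of the projections of these sets, so it is $F_\sigma$.

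Let $\bar m(\omega)=\sum_\theta\omega(\theta)U(\theta,a_\theta)$. By (R3), playing each $a_\theta$ sufficiently many times identifies the parameter with arbitrarily small error probability. Therefore $(1-\delta)V_\delta\to\bar m$ uniformly as $\delta\to1$.

Suppose the trap set contains a sequence tending to one. Lemma 1 gives corresponding limit beliefs $\omega^k$ that are not point masses, and we may assume $\omega^k\to\omega$. Then $m(\omega)=\bar m(\omega)$, so $\pi_0(\omega)=a_\theta$ for any $\theta$ in the support of $\omega$. For large $k$ this $\theta$ is in the support of $\omega^k$, and $\pi_0(\omega^k)$ separates it from all other parameters. This contradicts Lemma 1. □

## 3 Construction of the Example

Fix $D$, and fix $\bar\delta\in(0,1)$ with $D\subset[0,\bar\delta)$. Write $\eta=\delta/(1-\delta)$ and $\bar\eta=\bar\delta/(1-\bar\delta)$. We first encode $D$ in a sequence of intervals.

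**Lemma 2.** *There are numbers $c_n$ and $d_n>0$, $n\ge1$, such that for $\delta\in[0,\bar\delta]$:*

*(a) if $\delta\notin D$, then $|\eta-c_n|\le d_n$ for infinitely many $n$;*

*(b) if $\delta\in D$, then $|\eta-c_n|\ge4d_n$ for all but finitely many $n$, and for all $n$ if $D$ is compact.*

*Proof.* Write the image of $D$ under $\delta\mapsto\eta$ as an increasing union of compact sets $C_j$, all equal if $D$ is compact. Let $O_j=(-1,\bar\eta+1)\setminus C_j$. For each integer $l$, the points whose distance from the complement of $O_j$ lies in $[2^{-l-1},2^{-l}]$ form a compact set. Cover it by finitely many intervals of radius $2^{-l-4}$ centered in it.

For fixed $j$ these intervals cover $O_j$. Their fourfold enlargements lie in $O_j$, and each point belongs to finitely many of the enlargements. Enumerate the intervals for all $j$ in one sequence, with centers $c_n$ and radii $d_n$. If $\delta\notin D$, then $\eta$ is in every $O_j$. If $\delta\in D$, it is in finitely many, and in none if $D$ is compact. □

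**Payoffs and coordinates.** Let $\Theta=\{0,1,2,3,4\}$, and let $\omega^*$ be uniform. Until Section 6, $A$ is the closed ball of radius 11 about the origin in $\mathbb R^4$. Define $p=p(\omega)\in\mathbb R^4$ and the reward by

$$p_j=5(\omega(j)-\omega(0)),\qquad u(\omega,a)=\langle p,a\rangle-\tfrac12|a|^2 .$$

Then $p$ is an affine coordinate system on $\Omega$ with $|p|\le10$. We have $\pi_0=p$ and $m=|p|^2/2$. For beliefs with full support we also use

$$v_j=\omega(j)/\omega(0)-1,\qquad \kappa=5\omega(0),$$

so that $p=\kappa v$. We write

$$v=(x,s,z),\qquad a=(\alpha,b,w),\qquad x,s,\alpha,b\in\mathbb R,\quad z,w\in\mathbb R^2.$$

Here $x$ is the clock, $b$ will reveal the discount factor, and $z$ is the direction of escape.

**Scales and cutoffs.** Choose $r_n>0$ with $r_1\le10^{-3}$, $r_{n+1}\le r_n/1000$, and $r_n\le d_n^2$. The set of $\alpha$ with $r_n/4\le|\alpha|\le4r_n$ is *zone $n$*. Fix smooth functions from $\mathbb R$ to $[0,1]$ as follows.

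| Function | Equal to one on | Support contained in |
|---|---|---|
| $\chi_1$ | $[3/4,3/2]$ | $(1/2,2)$ |
| $\chi_2$ | $[1/2,2]$ | $(1/3,3)$ |
| $\chi_3$ | $[1/3,3]$ | $(1/4,4)$ |
| $g$, even | $[-2,2]$ | $(-3,3)$ |

Let

$$X_k(\alpha)=\sum_n\chi_k(|\alpha|/r_n),\qquad \zeta(\alpha)=|\alpha|+\sum_n\chi_3(|\alpha|/r_n)(r_n-|\alpha|).$$

Thus $\zeta$ is within a factor of four of $|\alpha|$, and it equals $r_n$ when $r_n/3\le|\alpha|\le3r_n$. For a small $\varepsilon>0$, define the following functions of $\alpha$, each with value zero at $\alpha=0$:

$$\lambda=\varepsilon e^{-1/\zeta},\qquad \varphi=\lambda\zeta^4,\qquad \rho=\lambda(1-X_3),\qquad \tau=\lambda\zeta X_1 .$$

Set $\varphi_n=\varphi(r_n)$, $\tau_n=\tau(r_n)$, and $\psi_n=\varepsilon^7e^{-1/r_n^2}$. Note that $\varphi_n=r_n^3\tau_n$. Finally, let

$$\psi(\alpha,b)=\sum_n\psi_n\,\chi_1\Big(\frac{|\alpha|}{r_n}\Big)\,g\Big(\frac{6b/\varphi_n^2-c_n}{d_n}\Big),\qquad \sigma(\alpha,t)=\varepsilon e^{-1/t}g(3\alpha/t)\quad(t>0),$$

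with $\sigma(\alpha,0)=0$. The function $\sigma$ vanishes when $t\le|\alpha|$ and is positive when $\alpha=0<t$.

**Outcomes.** Let $J$ be rotation of $\mathbb R^2$ by a right angle, and let $e=(1,0)$. Define $f_1,\dots,f_6:A\to\mathbb R^4$ by

$$\begin{aligned}
f_1&=\big(\varphi(\alpha)\exp(X_2(\alpha)b),\,0,\,0\big), & f_4&=\big(0,\,0,\,[\tau(\alpha)+\sigma(\alpha,|w|)]Jw\big),\\
f_2&=\big(0,\,\rho(\alpha)b,\,0\big), & f_5&=\big(0,\,0,\,[\psi(\alpha,b)+\sigma(\alpha,|b|)]e\big),\\
f_3&=\big(0,\,0,\,\rho(\alpha)w\big), & f_6&=\varepsilon\,[1-g(30|a|)]\,(1,2,3,4).
\end{aligned}$$

Let $Y=\{1,\dots,6\}\times\{+,-\}$. With $f_{ij}$ denoting component $j$ of $f_i$, set

$$q_0(i,\pm|a)=\tfrac1{12},\qquad q_j(i,\pm|a)=\tfrac1{12}\big(1\pm f_{ij}(a)\big)\quad(j=1,\dots,4).$$

We call the pair of outcomes $(i,\pm)$ *channel $i$*. Channel 1 moves the clock, channels 2 and 3 shrink $s$ and $z$, channel 4 amplifies $z$, and channel 5 is the trigger. Channel 6 and the terms involving $\sigma$ remove unwanted rest points.

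Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\bar\delta$ and on the sequences and cutoffs above. They do not depend on $\varepsilon$, $n$, the belief, or $\delta\le\bar\delta$. We take $\varepsilon$ small enough for finitely many requirements and then fix it. The meaning of "large $n$" may depend on $\varepsilon$.

**Lemma 3.** *Each $f_i$ is $C^\infty$, is even in $\alpha$, vanishes to infinite order at $0$, and has $C^3$ norm at most $C\varepsilon$. The problem is regular, and $0$ is its only uninformative action. If $\pi_0(\omega)$ separates no two parameters in the support of $\omega$, then $\omega$ is $\omega^*$ or a point mass.*

*Proof.* Derivatives of $\zeta$ and $X_k$ grow at most polynomially in $1/|\alpha|$, and the factor $e^{-1/\zeta}$ absorbs this growth. The same reasoning applies to $\sigma$, on whose support $t\ge|\alpha|$. The derivatives of order $k$ of term $n$ of $\psi$ are bounded by

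$$C_k\,\varepsilon^{7-2k}e^{-1/r_n^2}\big(e^{2/r_n}r_n^{-9}\big)^k,$$

which is summable in $n$. This proves the first assertion.

If $\alpha\ne0$, then $f_1\ne0$. If $\alpha=0$ and $a\ne0$, then $f_4$ or $f_5$ is nonzero. So $0$ is the only uninformative action. Channel 6 separates all pairs when $|a|\ge1/10$, which gives (R3), and (R1) and (R2) are clear. If $|p(\omega)|<1/10$, then $\omega$ has full support. The last assertion follows. □

## 4 Perturbation of the Myopic Policy

In this section and the next, $\delta\le\bar\delta$. We need a smoothness result in the spirit of Blume et al. (1982) and LM's Theorem 2. Here the small quantity is the informativeness of actions, while the discount factor may be large.

**Lemma 4.** *The function $V_\delta$ is $C^2$. Its $C^2$ norm and the Lipschitz constant of its Hessian are at most $C$. The maximizer $\pi_\delta(\omega)$ in (1) is unique, interior, and $C^1$ in $\omega$.*

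*Proof.* Use the coordinates $p$, and fix $C_0>51/(1-\bar\delta)$. Let $\mathcal V$ consist of the $C^3$ functions on $\Omega$ whose derivatives of orders $0,\dots,3$ have operator norm at most $C_0$. For $V\in\mathcal V$, let $\Psi(p,a)$ be the maximand in (1) with $V$ in place of $V_\delta$, and let $TV=\max_a\Psi$.

In the $C^3$ norm, $P(y|\cdot)=1/12+O(\varepsilon)$ and $\beta(p,a,y)=p+O(\varepsilon)$. Every term in the $a$-derivative of the continuation value contains an $a$-derivative of $P$ or $\beta$. Hence

$$\partial_a\Psi=p-a+O(\varepsilon)\quad\text{in }C^2,$$

uniformly on $\mathcal V$. So $\Psi$ is strictly concave in $a$ and has an interior maximizer $\pi(p)$. The implicit function theorem gives $\pi=p+O(\varepsilon)$ in $C^2$. By the envelope theorem,

$$\nabla TV(p)=p+\frac\delta{12}\sum_y\nabla V\big(\beta(p,\pi(p),y)\big)+O(\varepsilon)\quad\text{in }C^2 .$$

The maps $p\mapsto\beta(p,\pi(p),y)$ are within $O(\varepsilon)$ of the identity in $C^2$, and $m\le50$. Thus $TV$ and its first three derivatives are bounded by $50+\delta C_0+O(\varepsilon)\le C_0$, so $T\mathcal V\subset\mathcal V$.

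The iterates $T^k0$ converge uniformly to $V_\delta$, and the Arzelà–Ascoli theorem gives the stated regularity. For $V=V_\delta$ the estimate of $\partial_a\Psi$ still holds in $C^1$, which gives the assertions about $\pi_\delta$. □

Extend $V_\delta$ to the nonnegative orthant so that it is homogeneous of degree one. For small $f\in\mathbb R^4$, let $\omega[f]$ be the vector with components $\omega(0)$ and $\omega(j)(1+f_j)$, and put

$$H(\omega,f)=\tfrac12V_\delta(\omega[f])+\tfrac12V_\delta(\omega[-f]).$$

The expected continuation value is $\frac16\sum_iH(\omega,f_i(a))$. The first order condition for $a=\pi_\delta(\omega)$ is therefore

$$a=p+\frac\delta6\sum_iDf_i(a)^{\mathsf T}\,\nabla_fH(\omega,f_i(a)). \tag{2}$$

Since $H$ is even in $f$, we have $|\nabla_fH|\le C|f|$. Hence, for each coordinate $j$,

$$|a_j-p_j|\le C\sum_i|f_i(a)|\,|\partial_jf_i(a)|. \tag{3}$$

In particular $|a|\le2|p|$, so one observation changes $p$ by at most $C\varepsilon|p|$. It follows that beliefs starting away from $\omega^*$ never reach it.

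Equation (1) now gives

$$m\le(1-\delta)V_\delta\le m+C\sum_i|f_i(a)|^2=m+O(|p|^4).$$

Since $m=|p|^2/2$, the Hessian of $H(\omega^*,\cdot)$ at $0$ is $I/(1-\delta)$. The Hessian is Lipschitz, so

$$\delta\,\nabla_fH(\omega,f)=\eta f+O\big((|p|+|f|)\,|f|\big). \tag{4}$$

Let $N=\{v:|v|<1/100\}$. On $N$ we have $|\kappa-1|\le1/200$, and $f_6$ vanishes near the optimal action.

**Proposition 1.** *At every belief with full support, $(\alpha,b,w)=\pi_\delta(\omega)$ satisfies:*

*(a) $|\alpha-\kappa x|\le\kappa|x|/100$ and $|w-\kappa z|\le\kappa|z|/100$.*

*(b) $|b|\le2\kappa|s|+C\varphi(\alpha)^2$. If $\rho(\alpha)>0$ or $\alpha=0$, then $|b-\kappa s|\le\kappa|s|/100$.*

*(c) For large $n$, uniformly in $\delta$, if $v\in N$, $r_n/2\le|\alpha|\le2r_n$, $|s|\le e^{-1/r_n^2}$, and $|z|\le r_n$, then*

$$|6b/\varphi_n^2-\eta|\le d_n .$$

*Proof.* Each $f_i$ is even in $\alpha$, so $|\partial_\alpha f_i|\le C\varepsilon|\alpha|$. For each $i$, either $f_i$ or $\partial_wf_i$ vanishes when $w=0$. Thus (3) gives $|\alpha-\kappa x|\le C\varepsilon^2|\alpha|$ and $|w-\kappa z|\le C\varepsilon^2|w|$, which proves (a).

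For the coordinate $b$, the same argument bounds by $C\varepsilon^2|b|$ all terms in (3) except those involving $\partial_bf_1$ or $\partial_b\psi$. These two vanish unless $r_n/3<|\alpha|<3r_n$ for some $n$, in which case $\rho(\alpha)=0$ and $\varphi(\alpha)=\varphi_n$. The first is then at most $C\varphi_n^2$. The second is at most

$$C\varepsilon\psi_n/(\varphi_n^2d_n)\le C\varphi_n^2r_n .$$

This proves (b).

In the situation of (c) we have $|p|\le Cr_n$, and (b) gives $|b|<|\alpha|$. Only the two terms just discussed remain in the $b$ component of (2). Since $X_2(\alpha)=1$, (4) yields

$$b=\kappa s+\tfrac16\varphi_n^2e^{2b}\big(\eta+O(r_n)\big)+O(\varphi_n^2r_n).$$

For large $n$ we have $|s|\le\varphi_n^2r_n$ and $e^{2b}=1+O(r_n)$. Hence $|6b/\varphi_n^2-\eta|\le Cr_n\le Cr_n^{1/2}d_n\le d_n$. □

## 5 Bounds on Capture and Escape

Let $\mathbf P$ be the law of the process under the prior, and let $\mathbf P_\theta$ be its law given $\theta$. By Lemmas 1 and 3, $\omega_\infty$ is almost surely $\omega^*$ or a point mass. Since $\omega_\infty$ is a posterior,

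$$\omega_0(\theta)\,\mathbf P_\theta(\omega_\infty=\omega^*)=\tfrac15\mathbf P(\omega_\infty=\omega^*). \tag{5}$$

We may therefore work under $\mathbf P_0$, and we do so throughout this section. Outcomes are then independent and uniform, and outcome $(i,\pm)$ replaces $v_j$ by

$$v_j\pm(1+v_j)f_{ij}(a).$$

In particular each coordinate of $v$ is a martingale.

Channel 1 changes $x$ by at most $C\varepsilon(1+x)\kappa|x|\le|x|/100$, because $(1+x)\kappa\le5$. In $N$, only channel 1 changes $x$, only channel 2 changes $s$, and $|\alpha-x|\le|x|/50$.

The *contribution* of a channel to a function of $v$ is the sum of the changes in that function caused by the channel's two outcomes. The expected change is one twelfth of the total contribution. For $\mu\ge0$ and $Z=|\xi|^2+\mu^2>0$, the steps $\xi\mapsto\xi\pm k$ contribute

$$\ln\Big[\Big(1+\frac{|k|^2}Z\Big)^2-\frac{4\langle\xi,k\rangle^2}{Z^2}\Big] \tag{6}$$

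to $\ln(|\xi|^2+\mu^2)$. Proposition 1 gives two consequences in $N$.

- Channels 2 and 3 act on $\xi=s$ and $\xi=z$ respectively, with $|k-\rho\xi|\le\rho|\xi|/10$. If $\xi\neq0$, the channel contributes at most $-c\rho^2$ to $\ln|\xi|$.
- Channel 4 acts on $z$, with $|k-\tau'Jz|\le\tau'|z|/10$, where $\tau'=\tau+\sigma(\alpha,|w|)$. Thus $|\langle z,k\rangle|\le|z||k|/2$, and (6) is at least $\ln(1+|k|^2/Z)$.

### Capture

Choose a smooth function $h>0$ on $(0,1)$ such that

$$ct^{-5}\le h(t)\le Ct^{-5},\qquad |h''(t)|\le Ct^{-7},\qquad h''(t)\le-ct^{-7}\ \text{ on each }[r_n/5,5r_n].$$

To obtain one, modify $t^{-5}$ on each $[r_n/10,10r_n]$ using rescaled copies of a single profile. Let $\ell(\xi)=1/\ln(1/|\xi|)$, with $\ell(0)=0$. For $v\in N$ with $x\ne0$, define the continuous function

$$G(v)=|x|^{1/2}+h(|x|)\big(\ell(s)+\ell(z)\big).$$

**Lemma 5.** *If $\delta\in D$, there is a $\gamma>0$ such that $\mathbf P_0(v_t\to0)\ge1-G(v_0)/\gamma$ whenever $G(v_0)<\gamma$. If $D$ is compact, $\gamma$ can be taken independent of $\delta$.*

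*Proof.* Let $S=\{G<\gamma\}$ and write $r=|x|$. If $\gamma$ is small, then on $S$ we have $r<\gamma^2$ and $\ell(s),\ell(z)\le r^5$. In other words, $|s|,|z|\le\exp(-r^{-5})$. Proposition 1 gives $|b|,|w|<|\alpha|$, so both terms involving $\sigma$ vanish.

Moreover $\psi=0$ on $S$. Indeed, if $\chi_1(|\alpha|/r_n)\ne0$, then $n$ is large, and Proposition 1(c) and Lemma 2(b) give $|6b/\varphi_n^2-c_n|\ge3d_n$. This is the only requirement on $\gamma$ that can depend on $\delta$, and it does not when $D$ is compact.

It remains to consider channels 1–4. We show that their total contribution to $G$ is nonpositive on $S$.

The step in channel 1 has size comparable to $\lambda r^4$. By Taylor's theorem its contribution is at most

$$\lambda^2\big[-cr^{13/2}+Cr(\ell(s)+\ell(z))\big].$$

If $\alpha$ is in a zone, the concavity of $h$ improves this bound to $-c\lambda^2r(\ell(s)+\ell(z))$.

A small change $\Delta$ in $\ln|\xi|$ changes $\ell(\xi)$ by $\ell(\xi)^2\Delta+O(\ell(\xi)^3\Delta^2)$. In channels 2 and 3 we have $|\Delta|\le C\rho$, so together they contribute at most

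$$-c\rho^2r^{-5}\big(\ell(s)^2+\ell(z)^2\big).$$

Channel 4 is active only in the zones, where $\tau\le C\lambda r$. By (6) it contributes at most

$$C\lambda^2r^{-3}\ell(z)^2\le C\lambda^2r^2\ell(z).$$

These bounds also hold if $s$ or $z$ is zero, since it then does not move.

In a zone, the negative contribution of channel 1 outweighs that of channel 4 for small $r$. Outside the zones $\rho=\lambda$, and

$$Cr\ell-cr^{-5}\ell^2\le C'r^7\quad\text{for every }\ell.$$

The total is then at most $\lambda^2(-cr^{13/2}+2C'r^7)\le0$.

Thus $G(v_t)$, stopped on leaving $S$, is a nonnegative supermartingale. The exit point lies in $N$ and has $x\ne0$, so $G\ge\gamma$ there. The probability of exit is therefore at most $G(v_0)/\gamma$. A path that stays in $S$ cannot converge to a point mass, so it almost surely converges to $\omega^*$. □

**Proposition 2.** *If $\delta\in D$, then $\mathbf P_0(v_t\to0)>0$ for every prior with full support.*

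*Proof.* If $x=0$ after every string of outcomes, then parameters $0$ and $1$ always have equal probability. Learning is then incomplete under $\mathbf P_0$, and the claim follows. Since every string has positive probability, we may otherwise assume $x_0\ne0$. It suffices to find a string leading into the open set $S$ of Lemma 5.

Let $\mathcal R$ be the closure in $(-1,\infty)^4$ of the set of reachable points. The policy is continuous, so each outcome maps $\mathcal R$ into itself. Channel 1 leaves $(s,z)$ fixed and moves $x$ in either direction. Its step is at most $|x|/100$, is continuous in $v$, and is positive when $x\ne0$.

Choose $\bar x>0$ with $100\bar x<\min\{|x_0|,\gamma^2,1/100\}$, and put

$$\Gamma(v)=\sum_{j=2}^4\big(v_j-\ln(1+v_j)\big).$$

The set of $v\in\mathcal R$ with $\bar x\le|x|\le100\bar x$ and $\Gamma(v)\le\Gamma(v_0)$ is nonempty and compact. Take a minimizer of $\Gamma$ on it.

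From this point channel 1 can move $|x|$ across $[\bar x,100\bar x]$, to within one step of either end, without changing $\Gamma$. By Proposition 1(a), $|\alpha|$ then varies by a factor greater than 16, in steps of ratio less than 2. So at some such point $\alpha$ is outside all zones, and $\rho>0$. There, outcomes $(2,-)$ and $(3,-)$ leave $x$ fixed and change $\Gamma$ by

$$-\rho sb+O(\rho^2b^2)\qquad\text{and}\qquad-\rho\langle z,w\rangle+O(\rho^2|w|^2).$$

By Proposition 1, the first is negative if $s\ne0$ and the second is negative if $z\ne0$. Minimality forces $s=0$ and $z=0$. Thus $\mathcal R$ meets $S$, and hence some reachable point lies in $S$. □

### Escape

**Proposition 3.** *If $\delta\in[0,\bar\delta]\setminus D$ and $v_0\in N\setminus\{0\}$, then $v_t$ almost surely leaves $N$.*

*Proof.* Let $B$ be the event that $v_t$ never leaves $N$. On $B$ we have $v_t\to0$ almost surely. All processes below are stopped on leaving $N$.

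First suppose $x_0=0$. Then $\alpha=0$, and $x$ and $s$ remain constant. If $s_0\ne0$, then $B$ is null. If $s_0=0$, then $b=0$ and only channel 4 is active. So $\ln|z_t|$ is a submartingale that is bounded above. It has a finite limit, and again $B$ is null.

Now suppose $x_0\ne0$. By Lemma 2(a) there are arbitrarily large $n$ with $|\eta-c_n|\le d_n$. Fix one with $r=r_n<|x_0|/100$. Let $T_1$ and $T_2$ be the first times at which $|x|\le20r$ and $|x|\le r$. Both are almost surely finite on $B$.

*Step 1: $s$ is very small at time $T_2$.* Let $Q_t=\sum_{t'<t}\rho(\alpha_{t'})^2$. While $10r\le|x|\le40r$, the action $\alpha$ is outside all zones. The conditional variance of the increment of $x$ is then at most $Cr^8\rho^2$.

Starting at $T_1$, stop when $|x|$ leaves this interval or $Q_t-Q_{T_1}$ exceeds $r^{-5}$. The stopped displacement of $x$ has second moment at most $Cr^3$. Leaving the interval requires a displacement of at least $9r$, so

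$$\mathbf P_0(B,\ Q_{T_2}\le r^{-5})\le Cr.$$

Channel 2 multiplies $s$ by $1\pm k$, where $0.9\rho\le k\le1.1\rho$. Since $\sqrt{1+k}+\sqrt{1-k}\le2-k^2/4$, the process $|s_t|^{1/2}e^{cQ_t}$ is a supermartingale for a small $c>0$. Its initial value is less than one. Consequently

$$\mathbf P_0\big(B,\ |s_{T_2}|>e^{-1/r^2}\big)\le Cr+\exp\big(\tfrac12r^{-2}-cr^{-5}\big). \tag{7}$$

*Step 2: the belief escapes before the clock has moved far.* Restart the process at a point of $N$ with $0.99r\le|x|\le r$ and $|s|\le e^{-1/r^2}$. Let $T$ be the first time at which $v\notin N$ or $|x|\notin[0.9r,1.1r]$.

Before $T$ we have $3r/4\le|\alpha|\le3r/2$. So $\tau=\tau_n$ and $\rho=0$, and $s$ is constant. By Proposition 1(b), $\sigma(\alpha,|b|)=0$. Also $0\le\psi\le\psi_n$. By Proposition 1(c) and the choice of $n$, we have $\psi=\psi_n$ whenever $|z|\le r$.

Let $\mu=K\psi_n/\tau_n$, where $K\ge1$ is a constant to be chosen, and let

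$$F=\ln(|z|^2+\mu^2).$$

For large $n$ we have $\mu\le r$ and $\ln(1/\mu)\le2r^{-2}$. Only channels 4 and 5 affect $F$. Channel 4 makes a nonnegative contribution, which is at least $c\tau_n^2$ when $|z|\ge\mu/2$. The step $k$ of channel 5 has length within one percent of $\psi$. By (6), its contribution is at least

$$\ln\Big[1+\frac{2|k|^2(\mu^2-|z|^2)}{(|z|^2+\mu^2)^2}\Big].$$

This is always at least $-C\tau_n^2/K^2$, and it is at least $c\tau_n^2/K^2$ when $|z|\le\mu/2$. These constants do not depend on $K$. Fixing $K$ large, we find that before $T$ the expected increment of $F$ is at least $c'\tau_n^2$, for a constant $c'>0$.

Up to time $T$ we have $2\ln\mu\le F\le0$. Optional stopping gives $\mathbf E_0T\le Cr^{-2}\tau_n^{-2}$. The increments of the martingale $x$ are at most $C\varphi_n=Cr^3\tau_n$ in absolute value. So the displacement of $x$ at time $T$ has second moment at most

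$$Cr^6\tau_n^2\,\mathbf E_0T\le Cr^4 .$$

If $v_T\in N$, that displacement is at least $0.09r$. This has probability at most $Cr^2$.

By the strong Markov property at $T_2$, $\mathbf P_0(B)$ is at most $Cr^2$ plus the right side of (7). Letting $n\to\infty$ along the chosen subsequence gives $\mathbf P_0(B)=0$. □

## 6 Patient Decision Makers

The estimates so far say nothing about $\delta>\bar\delta$. We now add an expensive and accurate experiment, the *audit*. It is priced so that it becomes worthwhile at $\omega^*$ exactly when $\delta$ passes $\bar\delta$.

We continue to write $V_\delta$ for the value function without the audit, now for all $\delta<1$. Since $V_\delta\ge0$, raising the discount factor raises the right side of (1). Hence $V_\delta$ is nondecreasing in $\delta$.

Partition $Y$ into five nonempty sets $Y_\theta$. For $\iota\in(0,1)$, let $\hat q_\theta$ be the mixture of the uniform distributions on $Y_\theta$ and on $Y$, with weights $1-\iota$ and $\iota$. Using the homogeneous extension of $V_\delta$, the discounted continuation value of this experiment is

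$$W_\delta(\omega)=\delta\sum_yV_\delta\big((\omega(\theta)\hat q_\theta(y))_{\theta\in\Theta}\big).$$

Let $M(\omega)$ be the affine function tangent to $W_{\bar\delta}$ at $\omega^*$.

**Lemma 6.** *If $\iota$ is small, then $M>0$ and $W_{\bar\delta}-M\le m/2$ on $\Omega$.*

*Proof.* As $\iota\to0$, the function $W_{\bar\delta}$ converges uniformly to $\bar\eta\sum_\theta\omega(\theta)U(\theta,a_\theta)$, which is affine and positive. For $\omega$ in a small neighborhood of $\omega^*$, the arguments of $V_{\bar\delta}$ stay away from the origin. By Lemma 4 the convergence on this neighborhood is in $C^2$. So $M$ has the same limit.

On this neighborhood, Taylor's theorem gives $W_{\bar\delta}-M\le|p|^2/4=m/2$ for small $\iota$. Elsewhere $W_{\bar\delta}-M$ tends uniformly to zero, while $m$ is bounded away from zero. □

Fix such an $\iota$. Enlarge $A$ by a disjoint closed unit ball with center $\hat a$. On this ball the outcome distributions are $\hat q_\theta$, and the reward is

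$$u(\omega,a)=-M(\omega)-|a-\hat a|^2.$$

The new actions are informative and have negative rewards. So $m$ and $\pi_0$ are unchanged, the enlarged problem is regular, and $0$ remains its only uninformative action. By Lemmas 1 and 3, limit beliefs are still almost surely $\omega^*$ or point masses.

*Proof of Theorem 2.* We use the enlarged problem. First let $\delta\le\bar\delta$. With continuation value $V_\delta$, a new action is worth at most

$$W_\delta-M\le W_{\bar\delta}-M\le m/2\le V_\delta ,$$

and the last inequality is strict except at $\omega^*$. Thus $V_\delta$ solves the enlarged Bellman equation, and $\pi_\delta$ is the unique optimal action away from $\omega^*$. Beliefs that start away from $\omega^*$ never reach it, so Section 5 applies unchanged.

Proposition 2 and (5) give (a). For (c), Lemma 5 and (5) show that the probability of convergence to $\omega^*$ is at least $\kappa(1-G(v_0)/\gamma)$, with $\gamma$ independent of $\delta\in D$. This exceeds $1-\epsilon$ on the nonempty open set where $G$ is sufficiently small.

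If $\delta\le\bar\delta$ is not in $D$, convergence to $\omega^*$ would require $v_t$ to stay in $N\setminus\{0\}$ from some date onward. By Proposition 3, the Markov property, and (5), this has probability zero.

Finally let $\delta>\bar\delta$. At $\omega^*$, choosing $\hat a$ once and then using only the original actions yields

$$W_\delta(\omega^*)-M(\omega^*)\ge(\delta/\bar\delta-1)M(\omega^*)>0 .$$

Since $m(\omega^*)=0$, Lemma 1 rules out $\omega^*$ as a limit belief under any optimal strategy. This completes the proof of (b). □

## 7 Concluding Remarks

For regular problems, the possible trap sets are exactly the $F_\sigma$ subsets of $[0,1)$ that are bounded away from one. Any further conclusion, such as the existence of a threshold or the persistence of a trap under small changes in patience, needs an additional hypothesis. LM's inequality $(*)$ is one such hypothesis. It cannot be sharpened into a necessary and sufficient condition by using higher derivatives, because the primitives of all our examples have the same Taylor series at $(\omega^*,a^*)$.

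The examples are special in two respects. First, the outcome probabilities are smooth but not analytic, and we make no claim that the trap set survives perturbations of them. Which trap sets arise from analytic primitives is left open.

Second, the payoff depends on the parameter in a way that the outcome does not reveal. LM's Theorem 3 allows this, but many applications use a reward $R(a,y)$. With a smooth reward of that form, nonsingularity of $D\pi_0(\omega^*)$ forces actions near $a^*$ to be informative to first order, so a different construction would be needed. We also do not know whether five parameters are necessary.
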